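# Bidding with Few Supply Curves in Ad Auctions with Overlapping Targeting Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that buys impressions for $N$ campaigns with overlapping targeting criteria faces up to $2^N-1$ targeting groups, and the known optimal bidding strategies need a supply curve for each group. We ask how well it can bid from aggregated curves alone. A set of curves has efficiency $\alpha$ if it lets the platform meet all quotas as cheaply as a fully informed platform that receives a fraction $\alpha$ of the bid requests. We characterize the efficiency of every set of aggregated curves. For the curves of the intersections of at most $k$ campaigns, it is $(1+o(1))k^2/N$ when $k=o(\sqrt N)$. When each request matches at most $\Delta$ campaigns, we find its exact worst-case value over all $N$, together with a simple optimal strategy. Finally, efficiency $1-\varepsilon$ takes $2^{\Theta(\sqrt{N\ln(1/\varepsilon)})}$ curves under the best possible aggregation.

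## 1 Introduction

A demand side platform (DSP) signs contracts to deliver a given number of impressions to each of its campaigns, and buys these impressions in second price auctions. A bid request may match several campaigns, so the DSP has to choose both a campaign and a bid. Tillberg, Marbach and Mazumdar [1] formulate this as a cost minimization problem. They divide the requests into targeting groups according to the campaigns that they match, and compute a bidding strategy from the supply curves of the groups.

The number of groups can be exponential in the number of campaigns. The authors of [1] note this curse of dimensionality and suggest approximate targeting groups, without analyzing them. It is natural to keep only aggregated curves, such as one for each campaign and one for each pair of campaigns. These do not determine the market, and a strategy computed from them has to work in every market that is consistent with them.

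We ask how much is lost in this way, and how many curves are needed to make the loss small. To our knowledge this question has not been studied. Our contributions are the following.

a) We characterize the efficiency of an arbitrary set of aggregated curves. Prices and quotas drop out. What matters is the largest share of each group that can be given to its highest-priority campaign by a rule whose outcome the curves determine.

b) Suppose that the DSP knows the intersections of at most $k$ campaigns, and that each request matches at most $\Delta$ campaigns. The best efficiency that can be guaranteed for every number of campaigns is exactly the largest value of $R(0)$, where $R$ is a polynomial of degree less than $k$ that forms a probability distribution on $\{0,\dots,\Delta-1\}$. An optimal strategy draws $j$ from $R$ and bids for the matching campaign of rank $j+1$.

c) For $N$ campaigns with unrestricted overlap, the same information has efficiency $(1+o(1))k^2/N$ for small $k$, and $1-e^{-(1/2+o(1))k^2/N}$ for large $k$.

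d) Among all ways of aggregating, the least number of curves with efficiency $1-\varepsilon$ is $2^{\Theta(\sqrt{N\ln(1/\varepsilon)})}$.

As in [1], the supply curves may be discontinuous.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 illustrates the main idea with three campaigns. Section 5 gives the characterization, Section 6 the algorithm, and Section 7 the resulting efficiencies. Section 8 discusses their use and their limits. The proofs are in the appendices.

## 2 Related Work

*Bidding with known supply curves:* In [1] an optimal strategy is decomposed into components with one bid value each. Kinnear, Mazumdar and Marbach [2] give a convex formulation that allows deadlines and time-varying supply. Both take the curve of every targeting group as input.

*Allocation from sampled requests:* Vee, Vassilvitskii and Shanmugasundaram [3] and Chen et al. [4] compute compact allocation plans from a sample of individual requests. The plans in [4] also use a priority order. We consider a DSP that has only aggregates.

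*Approximate inclusion–exclusion:* The closest work concerns estimating the size of a union of $N$ sets from their intersections of order at most $k$. Linial and Nisan [5] show that the best approximation factor is $\Theta(N/k^2)$ for $k\le\sqrt N$. For larger $k$ the error is $e^{-\Theta(k^2/N)}$ [6, 7, 8]. A recent preprint [9] shows that a factor $r\ge2$ takes $2^{\Theta(\log N+\sqrt{N/r})}$ intersections in a large universe, even when they are chosen adaptively.

A DSP has to do more than estimate a union. It has to divide the supply so that $N$ separate quotas are met, at every price level and without overbuying. We show that this is possible at the same scale $k^2/N$. With unrestricted overlap even the leading constant is the same as for estimation. With bounded overlap it is worse, by a factor that tends to 4.

*Techniques:* Quantum minimum finding [10] and the polynomial method [11] yield sharing rules, in the sense of Section 5, of order $O(\sqrt N)$ with constant share. Our rules are constructed directly and give sharp constants. Our proofs borrow the derivative argument of Nisan and Szegedy [12], Razborov's spectral method for set disjointness [13], the use of discrete orthogonal polynomials in extremal problems (see for example [14]), the Ramsey reduction to order-invariant rules [15], and approximate separation in the ellipsoid method [16].

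## 3 Problem Definition

### 3.1 Campaigns and Targeting Groups

Let $\mathcal N=\{1,\dots,N\}$ be the campaigns, and let $I=(I_1,\dots,I_N)\ge0$ be their quotas for one decision period. We identify a targeting group with the nonempty set $B\subseteq\mathcal N$ of campaigns that its requests match. The DSP knows the family $\mathcal T$ of groups that can occur, and it sees the group of each arriving request.

### 3.2 Supply Curves and Strategies

A *market* $D$ assigns to each $B\in\mathcal T$ a non-decreasing right-continuous function $D_B:[0,\infty)\to[0,\infty)$. The value $D_B(b)$ is the number of impressions won by bidding $b$ on all requests of group $B$.

We use the mixed strategies of [1]. A *strategy* $s$ bids $b$ for campaign $i\in B$ on a fraction $\gamma_{i,B}(b)\ge0$ of group $B$. It uses finitely many bids, and $\sum_{i,b}\gamma_{i,B}(b)\le1$ for each $B$. Its deliveries and its cost are
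$$y_i(s,D)=\sum_{B,b}\gamma_{i,B}(b)D_B(b),\qquad C(s,D)=\sum_{i,B,b}\gamma_{i,B}(b)\Big[bD_B(b)-\int_0^bD_B(x)\,dx\Big].$$
Let $C^*(D)$ be the infimum of $C(s,D)$ subject to $y(s,D)\ge I$. It is infinite if the quotas cannot be met.

### 3.3 Forecasts

An *aggregation scheme* is a list of functions $a_1,\dots,a_m:\mathcal T\to\mathbb R$. The *forecast* of a market $D$ consists of the $m$ curves $\sum_Ba_t(B)D_B$. Only the linear span $V$ of the functions $a_t$ matters, and we identify the scheme with $V$.

Our main example is the following. Let $\chi_S(B)=1$ if $S\subseteq B$ and $\chi_S(B)=0$ otherwise, and write $\chi_i$ for $\chi_{\{i\}}$. Then
$$F_S=\sum_B\chi_S(B)D_B$$
is the supply curve of the requests that match every campaign in $S$. The *scheme of order $k$* is $V_k=\operatorname{span}\{\chi_S:1\le|S|\le k\}$. It consists of the polynomials of degree at most $k$ in $\chi_1,\dots,\chi_N$ without constant term.

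### 3.4 Efficiency

A DSP that receives only a fraction $\alpha$ of the requests faces the market $\alpha D$.

**Definition 1.** A scheme *attains* $\alpha\in(0,1]$ if for all quotas $I$, every forecast $F$ and every $\tau>0$ there is a strategy $s$ such that
$$y(s,D)\ge I\quad\text{and}\quad C(s,D)\le C^*(\alpha D)+\tau\tag{1}$$
for every market $D$ with forecast $F$ and $C^*(\alpha D)<\infty$. The *efficiency* $\operatorname{eff}(V)$ is the supremum of the attained values, or $0$ if there are none.

The slack $\tau$ is needed because $C^*$ is an infimum. The strategy may depend on the forecast in any way, and it may treat every group differently.

## 4 Three Campaigns with Pairwise Overlaps

Let $N=3$ and $k=2$, and let all seven groups be possible. Consider two markets in which all impressions have the same price. The first has one unit of supply in each of $\{1\},\{2\},\{3\},\{1,2,3\}$. The second has one unit in each of $\{1,2\},\{1,3\},\{2,3\}$. Both show two units for every campaign and one unit for every pair, although their totals are 4 and 3.

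A fully informed DSP gives each request to a matching campaign with the highest bid [1]. Suppose that the order of priority is $1,2,3$. Then campaign 3 receives one unit in the first market and nothing in the second, so the forecast does not tell the DSP what it will deliver.

Suppose instead that each request goes to its first matching campaign with probability $2/3$, to the second with probability $1/3$, and never to the third. If the drawn position does not exist, the DSP does not bid. The three campaigns then face the supply curves
$$\tfrac23F_{\{1\}},\qquad \tfrac23F_{\{2\}}-\tfrac13F_{\{1,2\}},\qquad \tfrac23F_{\{3\}}-\tfrac13F_{\{1,3\}}-\tfrac13F_{\{2,3\}},$$
all of which the DSP knows. Each campaign keeps at least $2/3$ of what strict priority would give it.

No predictable rule does better. Let $g_i(B)$ be the share of group $B$ given to campaign $i$, and suppose that the first matching campaign always gets at least $\alpha$. If campaign 3 receives the same amount in both markets, then
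$$\alpha\le g_3(\{3\})+g_3(\{1,2,3\})=g_3(\{1,3\})+g_3(\{2,3\})\le2(1-\alpha),$$
so $\alpha\le2/3$. Proposition 1 below shows that the efficiency is therefore exactly $2/3$.

By comparison, $\frac34\sum_iF_{\{i\}}-\frac12\sum_{i<l}F_{\{i,l\}}$ always lies between $3/4$ of the total supply and the total supply. Dividing the supply is thus strictly harder than estimating it.

## 5 Structural Properties

A *sharing rule in $V$* is a list $g=(g_1,\dots,g_N)$ of functions in $V$ such that, for all $B\in\mathcal T$,
$$g_i(B)\ge0,\qquad g_i(B)=0\ \text{ if } i\notin B,\qquad \sum_ig_i(B)\le1.\tag{2}$$
For an order $\sigma$ of the campaigns, let $\sigma(B)$ be the first campaign of $B$.

**Proposition 1.** *For every family $\mathcal T$ and every scheme $V$,*
$$\operatorname{eff}(V)=\min_\sigma\ \max_g\ \min_{B\in\mathcal T}\ g_{\sigma(B)}(B),\tag{3}$$
*where $g$ ranges over the sharing rules in $V$. If this value is positive, it is attained.*

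The proof is in Appendix A. Several of our impossibility results hold under a much weaker requirement than (1). We say that $V$ attains $\alpha$ *with overpayment* if Definition 1 holds with the cost bound $\kappa\,C^*(\alpha D)+\tau$ for some finite $\kappa$.

**Lemma 1.** *If $V$ attains $\alpha$ with overpayment, then for every $S\subseteq\mathcal N$ there is an $f_S\in V$ with $f_S(B)=0$ if $B\cap S=\emptyset$, and $\alpha\le f_S(B)\le1$ otherwise.*

The lemma is also proved in Appendix A. It explains why we measure the loss in traffic. For $\alpha=1$ the functions $f_S$ span all functions on $\mathcal T$, by inclusion–exclusion. Hence no finite cost ratio against $C^*(D)$ can be guaranteed unless the forecast determines the whole market.

## 6 Algorithm

### 6.1 Ranked Strategies

Suppose that for each order $\sigma$ we have a sharing rule $g^\sigma$ in $V$ with $g^\sigma_{\sigma(B)}(B)\ge\alpha>0$ for all $B$. A *ranked strategy* consists of an order $\sigma$ and one bid $b_i$ for each campaign. It bids $b_i$ for campaign $i$ on the fraction $g_i^\sigma(B)$ of each group $B$.

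Campaign $i$ then faces the curve $H_i=\sum_Bg_i^\sigma(B)D_B$, which is a linear combination of forecast curves. So the deliveries and the cost of a ranked strategy depend only on the forecast, and we write them as $y(s)$ and $C(s)$. The DSP solves
$$\text{minimize }\sum_sw_sC(s)\quad\text{subject to}\quad\sum_sw_s\,y(s)\ge I,\quad\sum_sw_s=1,\quad w\ge0\tag{4}$$
over finite mixtures $w$ of ranked strategies.

### 6.2 The Rank Rule

Suppose that $|B|\le\Delta$ for all $B\in\mathcal T$, and let $1\le k\le\Delta$. A *rank distribution* is a polynomial $R$ of degree less than $k$ whose values $R(0),\dots,R(\Delta-1)$ are non-negative and sum to one. Define
$$\rho(\Delta,k)=\max\{R(0):R\text{ is a rank distribution}\}.\tag{5}$$
This is a linear program in $k$ variables.

Let $P_i$ be the set of campaigns that precede $i$ in $\sigma$. The *rank rule* is
$$g_i^\sigma(B)=\chi_i(B)\,R(|B\cap P_i|).\tag{6}$$
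It lies in $V_k$, its shares sum to $R(0)+\dots+R(|B|-1)\le1$, and the first matching campaign receives $R(0)$. If $R(j)=\sum_{l<k}r_l\binom jl$, then
$$H_i=\sum_{S\subseteq P_i,\ |S|<k}r_{|S|}\,F_{S\cup\{i\}}.\tag{7}$$

The online algorithm is as follows. For each request, draw a ranked strategy from $w$ and a number $j$ from $R$. Bid for the $(j+1)$-th matching campaign, if there is one.

**Proposition 2.**

*a) Let $D$ be a market with the given forecast, and let $D'$ be a market with $D'\le\alpha D$ pointwise. Then the infimum in (4) is at most $C^*(D')$. Mixtures of at most $N+1$ ranked strategies suffice.*

*b) Suppose that the quotas are rational and that the curves $F_S$, $1\le|S|\le k$, are given as rational step functions. Then a strategy satisfying (1) with $\alpha=\rho(\Delta,k)$ can be computed in time polynomial in the size of this input, $\Delta$ and $\log(1/\tau)$.*

The proof is in Appendix A. The algorithm never lists the targeting groups.

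## 7 Results

Let $\alpha(N,\Delta,k)$ be the efficiency of $V_k$ when $\mathcal T$ consists of all groups of size at most $\Delta$, where $k\le\Delta\le N$.

### 7.1 Bounded Overlap

Put $h_k=\lfloor(k+1)^2/4\rfloor$ and $\delta(n,r)=\binom{n-1}{r}\big/\binom{n+r-1}{r}$.

**Proposition 3.** *If all groups have size at most $\Delta$, then $\operatorname{eff}(V_k)\ge\rho(\Delta,k)$. This is best possible: $\alpha(N,\Delta,k)$ is non-increasing in $N$, and*
$$\lim_{N\to\infty}\alpha(N,\Delta,k)=\rho(\Delta,k).$$
*Moreover,*
$$1-e^{-h_k/\Delta}\le\rho(\Delta,k)\le h_k/\Delta,\tag{8}$$
$$\tfrac12\sqrt{\delta(\Delta,k)}\le1-\rho(\Delta,k)\le2\Delta\sqrt{\delta(\Delta,k)}.\tag{9}$$

The proof is in Appendix B. It also gives $\rho(\Delta,1)=1/\Delta$ and $\rho(\Delta,2)=2/\Delta$. By (8), the order $k=\min\{\Delta,\lceil2\sqrt{\Delta\ln(1/\varepsilon)}\rceil\}$ has efficiency at least $1-\varepsilon$, however many campaigns there are.

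### 7.2 Unrestricted Overlap

When $\Delta=N$, the rank rule is in general no longer optimal. It is better to rank each campaign only against a random pool of campaigns that precede it closely.

**Proposition 4.** *We have $\alpha(N,N,k)\le k^2/(N-k^2)$ whenever $k^2<N$. As $N\to\infty$:*

*a) if $k=o(\sqrt N)$, then $\alpha(N,N,k)=(1+o(1))\,k^2/N$;*

*b) if $\sqrt{N\ln N}=o(k)$ and $k=o(N)$, then $1-\alpha(N,N,k)=e^{-(1/2+o(1))k^2/N}$.*

*The same statements hold if overpayment is allowed.*

The proof is in Appendix C. For $k=o(\sqrt\Delta)$, Propositions 3 and 4 show that the efficiency falls from about $k^2/\Delta$ to about $h_k/\Delta$ as $N$ grows from $\Delta$ to infinity. The ratio $k^2/h_k$ tends to 4 as $k$ grows. Estimating the total supply suffers no such loss, because a polynomial in $|B|$ that works for $N=\Delta$ works for every $N$.

### 7.3 General Aggregation Schemes

We now let the DSP choose any scheme, with all $2^N-1$ groups possible.

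**Proposition 5.** *Let $N$ be sufficiently large.*

*a) Every scheme with $m\ge2$ curves has efficiency $O((\log m)^2/N)$.*

*b) For $2^{-N}\le\varepsilon\le1/2$, the least number of curves in a scheme of efficiency at least $1-\varepsilon$ is $2^{\Theta(\sqrt{N\ln(1/\varepsilon)})}$. Intersection curves $F_S$ suffice for the upper bound.*

*The implied constants are absolute, and both statements hold if overpayment is allowed.*

The proof is in Appendix D.

## 8 Practical Considerations

### 8.1 Cost under Elastic Supply

Efficiency gives a cost ratio when supply responds to price. Let $s$ meet the quotas in $D$ with bids at most $p$. Suppose that $D_B(tb)\ge D_B(b)/\alpha$ for some $t\ge1$, all $B$ and all $b\le p$. The market $D'_B(b)=D_B(\min\{b/t,p\})$ satisfies $D'\le\alpha D$. Multiplying the bids of $s$ by $t$ meets the quotas in $D'$ at cost $t\,C(s,D)$. By Proposition 2, the value of (4) is at most $t\,C(s,D)$.

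### 8.2 Merging Targeting Groups

The simplest approximate targeting groups are obtained by partitioning $\mathcal T$ and keeping one curve for each cell. Such a scheme has efficiency zero as soon as two groups $B\ne B'$ share a cell. Indeed, if $i\in B\setminus B'$, then every sharing rule has $g_i(B)=g_i(B')=0$, and we may put $i$ first in (3). A worst-case guarantee therefore needs aggregates that overlap.

### 8.3 Scope of the Model

We assume exact forecasts, and the signed coefficients in (7) can amplify forecast errors. The impossibility results concern a scheme that is fixed before the market and the quotas are known, and a strategy that is fixed for the decision period. They do not cover a DSP that samples individual requests, chooses its aggregates adaptively, or reacts to deliveries during the period.

## 9 Conclusions

The value of a set of aggregated supply curves is determined by how closely it can imitate a priority order. This gives an optimal strategy under bounded overlap, sharp asymptotics under unrestricted overlap, and the number of curves needed for a given efficiency.

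Two questions remain open. We have not determined the limit of $\alpha(N,N,k)$ when $k/\sqrt N$ tends to a positive constant. Also, the proof of Proposition 3 uses Ramsey's theorem, and it gives no useful rate of convergence in $N$.

## Appendix A. Proofs for Sections 5 and 6

### A.1 Proof of Proposition 2

**Part a).** Let $s$ meet the quotas in $D'$. Suppose first that each $D_B$ is a step function whose jumps lie on a finite grid containing $0$. For every non-decreasing function $f$ and all $x,b\ge0$,
$$(x-b)f(b)+\int_0^bf\le\int_0^xf,\tag{10}$$
with equality if $b\le x$ and $f$ is constant on $[b,x]$. For $\lambda\in[0,\infty)^N$ put
$$G(\lambda)=\sum_B\int_0^{\max_{i\in B}\lambda_i}D_B .$$
Applying (10) to each term of $\lambda\cdot y(s,D')-C(s,D')$ gives
$$\lambda\cdot I-C(s,D')\le\alpha G(\lambda).\tag{11}$$

Let $s_\lambda$ be the ranked strategy whose order $\sigma$ sorts the campaigns by decreasing $\lambda_i$, and whose bid $b_i$ is the largest grid point not exceeding $\lambda_i$. The equality case of (10) gives
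$$\lambda\cdot y(s_\lambda)-C(s_\lambda)=\sum_{B}\sum_i g_i^\sigma(B)\int_0^{\lambda_i}D_B\ \ge\ \alpha G(\lambda).\tag{12}$$

Restrict (4) to the finitely many ranked strategies with bids on the grid. Its dual is
$$\text{maximize }\lambda\cdot I-z\quad\text{subject to}\quad\lambda\ge0,\quad z\ge\lambda\cdot y(s')-C(s')\ \text{ for all such }s'.\tag{13}$$
The dual is feasible. By (12), every feasible point has $z\ge\alpha G(\lambda)$, so by (11) its value is at most $C(s,D')$. Hence the restricted program is feasible and has value at most $C(s,D')$. A basic optimal solution uses at most $N+1$ strategies.

For general curves, take a finite grid of mesh at most $\eta$ that contains $0$ and the bids of $s$. Define $\tilde D$ and $\tilde D'$ by evaluating $D$ and $D'$ at the largest grid point not exceeding $b$. Then $\tilde D'\le\alpha\tilde D$. At every grid point $b$,
$$0\le\int_0^b(D_B-\tilde D_B)\le\eta D_B(b),$$
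and likewise for $D'$. So for a strategy with bids on the grid, rounding the market preserves the deliveries and raises the cost by between $0$ and $\eta$ times the total delivery.

The step function case now gives a mixture that meets the quotas in $D$, at a cost in $D$ of at most
$$C(s,\tilde D')\le C(s,D')+\eta\sum_iy_i(s,D').$$
Let $\eta\to0$ and take the infimum over $s$.

**Part b).** Use the rank rule with an optimal rational solution of (5). Take as grid the point $0$ and the jump points of the forecast, and let $p$ be its largest point. Since $F_{\{i\}}=\sum_{B\ni i}D_B$ and each $D_B$ is monotone, every consistent market consists of step functions on this grid. By (7), a ranked strategy can be evaluated in polynomial time.

For a target value $c$, consider the polyhedron given by the constraints of (13) and $\lambda\cdot I-z\ge c$. Run the ellipsoid algorithm that decides whether it is empty [17, Section 6.4]. At each query point check only $\lambda\ge0$, the target constraint, and the constraint of $s_\lambda$.

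If a point passes these checks, stop. Then (11) and (12) show that $C^*(\alpha D)\ge c$ for every consistent $D$. Otherwise every query is answered by a valid violated constraint, and the algorithm ends with polynomially many constraints that have no common solution. By duality, (4) restricted to the corresponding strategies is feasible with value less than $c$.

Every finite $C^*(\alpha D)$ lies in $[0,c_{\max})$, where $c_{\max}=1+p\sum_iF_{\{i\}}(p)$. If a point passes at $c=c_{\max}$, then (1) requires nothing. Otherwise bisection on $[0,c_{\max}]$ to accuracy $\tau$ gives the required strategy. ∎

### A.2 Proof of Proposition 1

If the right side of (3) equals $\alpha>0$, apply Proposition 2a with $D'=\alpha D$. A mixture within $\tau$ of the infimum in (4) depends only on the forecast and the quotas, and it satisfies (1).

Conversely, suppose that $V$ attains $\alpha$. Fix an order, and number the campaigns so that it is $1,\dots,N$. Fix $0<\alpha'<\alpha$, a number $M>1$, and a probability vector $(\pi_B)_{B\in\mathcal T}$ with positive entries. Put
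$$v_B=\pi_BM^{\min B},\qquad I_i=\alpha'\sum_{B:\ \min B=i}v_B .$$

Call a vector $u$ *admissible* if $u-v\in V^\perp$ and $u\ge(\alpha'/\alpha)v$. For admissible $u$, the markets $D^u_B(b)=u_B\mathbf 1\{b\ge1\}$ all have the same forecast, and every impression in them costs $1$. Giving the fraction $\alpha'v_B/(\alpha u_B)$ of each group $B$ to campaign $\min B$ shows that $C^*(\alpha D^u)=\sum_iI_i$.

Take the strategy of Definition 1, and put $g_i^\tau(B)=\sum_{b\ge1}\gamma_{i,B}(b)$. These arrays satisfy (2), so they have a limit point $g$ as $\tau\to0$. For every admissible $u$, (1) gives $\langle g_i,u\rangle\ge I_i$ and $\sum_i\langle g_i,u\rangle\le\sum_iI_i$. Hence $\langle g_i,u\rangle=I_i$ for all $i$.

The admissible vectors contain a neighborhood of $v$ in $v+V^\perp$. Therefore each $g_i$ is orthogonal to $V^\perp$, and $g$ is a sharing rule in $V$.

Divide the equation $\langle g_i,v\rangle=I_i$ by $M^i$ and sum over $i$. This gives
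$$\alpha'=\sum_B\pi_B\sum_{i\in B}M^{\min B-i}g_i(B)\le\sum_B\pi_B\,g_{\min B}(B)+\frac1M .$$
Let $M\to\infty$ and $\alpha'\to\alpha$. We obtain $\max_g\sum_B\pi_Bg_{\min B}(B)\ge\alpha$, where the maximum is over the polytope of sharing rules in $V$. By continuity this holds for every probability vector $\pi$. The minimax theorem then gives one sharing rule with $g_{\min B}(B)\ge\alpha$ for all $B$. ∎

### A.3 Proof of Lemma 1

For a vector $u$ write $u[S]=\sum_{B\cap S\ne\emptyset}u_B$. The functions that satisfy the required bounds form a compact box. Suppose that it misses $V$. Then some $z\in V^\perp$ has positive inner product with every point of the box. Let $u$ and $v$ be the positive and negative parts of $z$. Minimizing over the box gives $\alpha u[S]>v[S]$.

Let $W=\max_Bu_B$, and consider the markets
$$D_B(b)=u_B+W\mathbf 1\{b\ge1\},\qquad D'_B(b)=v_B+W\mathbf 1\{b\ge1\},$$
which have the same forecast. Assign each group that meets $S$ to one of its campaigns in $S$. Let $I_i$ be the sum of $\alpha u_B$ over the groups assigned to $i$. Then $C^*(\alpha D)=0$ and $C^*(\alpha D')<\infty$.

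The guaranteed strategy pays at most $\tau$ in $D$. It therefore buys at most $\tau$ impressions of price $1$ in $D$, and it buys the same number in $D'$. So in $D'$ it delivers at most $v[S]+\tau$ impressions to the campaigns in $S$, whose quotas sum to $\alpha u[S]$. For small $\tau$ this is a contradiction. ∎

## Appendix B. Proof of Proposition 3

### B.1 Optimality of the Rank Rule

The bound $\operatorname{eff}(V_k)\ge\rho(\Delta,k)$ follows from (3) and (6). When all groups of size at most $\Delta$ are possible, all orders are equivalent, and we use $1,\dots,N$. A sharing rule for $N+1$ campaigns restricts to one for the first $N$. So $\alpha(N,\Delta,k)$ is non-increasing, with a limit $\alpha_\infty\ge\rho(\Delta,k)>0$.

Fix $\eta>0$. For large $N$, take a sharing rule $g_i=\sum_{1\le|S|\le k}c_{i,S}\chi_S$ with $g_{\min B}(B)\ge\alpha_\infty$ for all $B$. Möbius inversion gives
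$$c_{i,S}=\sum_{\emptyset\ne T\subseteq S}(-1)^{|S\setminus T|}g_i(T).$$
Hence $|c_{i,S}|\le2^k$, and $c_{i,S}=0$ unless $i\in S$.

Color each $S$ with $1\le|S|\le k$ by the list $(\lfloor c_{i,S}/\eta\rfloor)_{i\in S}$, in increasing order of $i$. The number of colors does not depend on $N$. Apply Ramsey's theorem to the sizes $1,\dots,k$ in turn. For $N$ large enough, there is a set $H=\{i_0<\dots<i_{\Delta-1}\}$ on whose subsets the color depends only on the size.

Thus there are numbers $c(a,b)$ such that $|c_{i,S}-c(a,b)|\le\eta$ whenever $i\in S\subseteq H$ and $S$ has $a$ elements below $i$ and $b$ above $i$. It follows that $g_{i_j}(H)$ is within $2^\Delta\eta$ of
$$\sum_{a+b<k}c(a,b)\binom ja\binom{\Delta-1-j}{b},$$
which is a polynomial in $j$ of degree less than $k$.

The vector $(g_{i_j}(H))_{0\le j<\Delta}$ is non-negative, its sum is at most one, and its first entry is at least $\alpha_\infty$. Take a limit point of these vectors as $\eta\to0$. It has the same three properties, and it is the vector of values of a polynomial of degree less than $k$. Dividing by its sum gives a rank distribution with $R(0)\ge\alpha_\infty$. Hence $\alpha_\infty=\rho(\Delta,k)$.

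### B.2 Bounds on $\rho(\Delta,k)$

We use a classical evaluation.

**Lemma 2.** *Let $\beta\in\{0,1\}$, $1\le r\le M+1$ and $w(j)=(M+1-j)^\beta$. Put $d_l=\prod_{t=1}^l\frac{M+1-t}{M+\beta+t}$. Then, over nonzero polynomials $q$ of degree less than $r$,*
$$\max_q\ \frac{w(0)q(0)^2}{\sum_{j=0}^Mw(j)q(j)^2}=1-d_r .$$

*Proof.* The Hahn polynomials $Q_l(j)=Q_l(j;0,\beta,M)$, $0\le l\le M$, are orthogonal for the weight $w$ and satisfy $Q_l(0)=1$. Their norm formula [18, Section 9.5] reads
$$\frac{w(0)}{\sum_jw(j)Q_l(j)^2}=\frac{(2l+\beta+1)\,M!\,(M+\beta)!}{(M-l)!\,(M+\beta+l+1)!}=d_l-d_{l+1}.$$
Expand $q$ in this basis. By the Cauchy–Schwarz inequality, the maximum is the sum of these terms over $l<r$. ∎

**Proof of (8).** Write $k=2r-1+\beta$ with $\beta\in\{0,1\}$, so that $h_k=r(r+\beta)$. Apply Lemma 2 with $M=\Delta-1-\beta$. After normalization, $(\Delta-1-j)^\beta q(j)^2$ is a rank distribution. Hence
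$$1-\rho(\Delta,k)\le\prod_{t=1}^r\frac{\Delta-\beta-t}{\Delta-1+t}=\prod_{t=1}^r\frac{1-u_t}{1+u_t},\qquad u_t=\frac{2t-1+\beta}{2\Delta-1-\beta}.$$
Each factor is at most $e^{-2u_t}$, and $2\sum_tu_t\ge h_k/\Delta$. This proves the lower bound.

For the upper bound, let $R$ be a rank distribution and put
$$f(x)=\sum_{j=0}^{\Delta-1}R(j)\binom{\Delta-1}{j}x^j(1-x)^{\Delta-1-j}.$$
The $l$-th moment of a binomial distribution has degree at most $l$ in $x$, so $f$ has degree less than $k$. Also $f\ge0$ on $[0,1]$, $f(0)=R(0)$ and $\int_0^1f=1/\Delta$.

Use the Radau quadrature rule with $r$ nodes if $\beta=0$, and the Lobatto rule with $r+1$ nodes if $\beta=1$ [19, 25.4.31–32]. On $[0,1]$ these rules are exact up to degree $k-1$, have positive weights, and give the node $0$ the weight $1/h_k$. Hence $R(0)/h_k\le1/\Delta$.

**Proof of (9).** With $\beta=0$ and $M=n-1$, Lemma 2 says that
$$\min\Big\{\sum_{j=1}^{n-1}q(j)^2:\ q(0)=1,\ \deg q<r\Big\}=\frac{\delta(n,r)}{1-\delta(n,r)}.\tag{14}$$
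Write $\rho=\rho(\Delta,k)$ and $\delta=\delta(\Delta,k)$. An optimal rank distribution satisfies
$$\delta\rho^2\le\sum_{j=1}^{\Delta-1}R(j)^2\le(1-\rho)^2,$$
so $1-\rho\ge\sqrt\delta/(1+\sqrt\delta)\ge\sqrt\delta/2$.

Conversely, let $q$ attain (14) with $n=\Delta$ and $r=k$, and put $t=\sqrt{\delta/(1-\delta)}$. The polynomial $q+t$ equals $1+t$ at $0$ and lies in $[0,2t]$ at $1,\dots,\Delta-1$. Normalizing it gives $1-\rho\le2\Delta t/(1+t)\le2\Delta\sqrt\delta$. ∎

## Appendix C. Proof of Proposition 4

We use Markov's inequality in the following form. If the values of a polynomial of degree at most $d$ on an interval of length $L$ lie in an interval of length $\Lambda$, then its derivative there is at most $d^2\Lambda/L$ in absolute value.

### C.1 Upper Bounds and Part b)

Suppose that $V_k$ attains $\alpha$ with overpayment, and take $f_{\mathcal N}$ from Lemma 1. The average of $\chi_S$ over the groups of size $j$ is $\binom j{|S|}/\binom N{|S|}$. So the average of $f_{\mathcal N}$ is a polynomial $P(j)$ of degree at most $k$, with $P(0)=0$ and $\alpha\le P(j)\le1$ for $j=1,\dots,N$.

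Let $c=\max_{[0,N]}|P'|$. Every point of $[0,N]$ is within $1/2$ of an integer, so $-c/2\le P\le1+c/2$ there. Markov's inequality gives $c\le k^2(1+c)/N$. Hence $\alpha\le P(1)\le c\le k^2/(N-k^2)$ when $k^2<N$.

Applying (14) to $1-P$ gives $N(1-\alpha)^2\ge\delta(N+1,k+1)$. In the other direction, Proposition 3 gives $1-\alpha(N,N,k)\le2N\sqrt{\delta(N,k)}$. For $r=o(n)$ we have
$$-\ln\delta(n,r)=2\sum_{t=1}^r\operatorname{artanh}\frac{2t-1}{2n-1}=(1+o(1))\frac{r^2}{n}.$$
Since $\ln N=o(k^2/N)$ in part b), these two bounds prove that part.

### C.2 A Rule Based on a Random Pool

**Lemma 3.** *Let $n\ge2$, and let $R$ be a polynomial of degree less than $k$ that is non-negative on $\{0,\dots,n-1\}$, with $R(0)>0$. Then $\alpha(N,N,k)\ge R(0)/Z$, where*
$$Z=\sum_{j=0}^{n-1}R(j)+\frac Nn\max_{0\le j<n}(j+1)R(j).$$

*Proof.* Start with a pool of $n-1$ dummy items. For $i=1,\dots,N$, add campaign $i$ to the pool, and then remove one of its $n$ items uniformly at random. Let $W_i$ be the set of campaigns in the pool just before $i$ is added. Define
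$$g_i(B)=\chi_i(B)\,\mathbb E\big[R(|B\cap W_i|)\big]/Z .$$
The law of $W_i$ does not depend on $B$, so $g_i\in V_k$. Clearly $g_i\ge0$. Since $W_i\subseteq\{1,\dots,i-1\}$, we have $g_{\min B}(B)=R(0)/Z$. It remains to show that $\sum_ig_i(B)\le1$.

Fix $B$. When the pool holds $j$ members of $B$, give it the potential $\sum_{l<j}R(l)$. Adding campaign $i$ raises the potential by $\chi_i(B)R(|B\cap W_i|)$. A removal from a pool with $j\ge1$ members of $B$ lowers it by $jR(j-1)/n$ in expectation, and a removal with $j=0$ does not change it.

The potential starts at $0$ and ends at most at $\sum_{l<n}R(l)$. The expected total increase equals the expected final potential plus the expected total decrease. It is therefore at most $Z$, as required. ∎

**Lower bound in part a).** For an integer $a\ge1$, let $f_a$ be the polynomial of degree $a-1$ defined by the Fejér kernel,
$$f_a(\sin^2\varphi)=\Big(\frac{\sin a\varphi}{a\sin\varphi}\Big)^2 .$$
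For $x\in(0,1]$ we have $0\le f_a(x)\le\min\{1,1/(a^2x)\}$. Since $f_a(0)=1$, Markov's inequality gives $f_a(x)\ge1-a^2x$.

Fix $0<\eta\le1/2$. Put $b=\lceil\eta k\rceil$ and $a=k+1-b$, so that $b\le a\le k$ and $a\ge(1-\eta)k$. Take $n=\lceil k\sqrt N\rceil$ and
$$R(j)=f_a\Big(\frac{j+1}n\Big)f_b\Big(\frac{j+1}n\Big),$$
which has degree $k-1$. Then $R(0)\ge1-2k^2/n=1-o(1)$ and $(j+1)R(j)\le n/a^2$ for $0\le j<n$. Also
$$\sum_{j=0}^{n-1}R(j)\le\int_0^\infty\min\Big\{1,\frac n{b^2x}\Big\}^2dx=\frac{2n}{b^2}=o\Big(\frac N{k^2}\Big).$$
Lemma 3 gives $\alpha(N,N,k)\ge(1-o(1))(1-\eta)^2k^2/N$. Since $\eta$ is arbitrary, this and the upper bound in C.1 prove part a). ∎

## Appendix D. Proof of Proposition 5

### D.1 A Small Scheme

Let $k=\lceil2\sqrt{N\ln(2/\varepsilon)}\rceil$. If $k>N$, use all $2^N-1$ intersection curves. Otherwise, (8) gives a rank distribution $R$ for $\Delta=N$ with $R(0)\ge1-\varepsilon/2$. We show that a sample of the terms of the rank rule suffices.

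Write $R(Nx)=\sum_{l<k}c_lx^l$. Interpolate at the $k$ points $x_t=t\lfloor N/k\rfloor/N$, $0\le t<k$. They lie in $[0,1]$, they are at least $1/(2k)$ apart, and $0\le R(Nx_t)\le1$. Lagrange's formula gives
$$\sum_l|c_l|\le\sum_{t=0}^{k-1}\frac{(4k)^{k-1}}{t!\,(k-1-t)!}=\frac{(8k)^{k-1}}{(k-1)!}\le22^k .$$

For a uniformly random tuple $(i_1,\dots,i_{k-1})\in\mathcal N^{k-1}$ and a set $A\subseteq\mathcal N$, the variable $\sum_lc_l\mathbf 1\{i_1,\dots,i_l\in A\}$ has mean $R(|A|)$ and absolute value at most $22^k$. Put $\eta=\varepsilon/(4N)$, and let $\hat R(A)$ be its average over $J=\lceil2\cdot22^{2k}(N+1)/\eta^2\rceil$ independent tuples.

By Hoeffding's inequality, the probability that $|\hat R(A)-R(|A|)|>\eta$ for some $A$ is at most $2^{N+1}e^{-(N+1)}<1$. Fix tuples for which this does not happen. For every order $\sigma$,
$$g_i^\sigma(B)=\chi_i(B)\,\frac{\hat R(B\cap P_i)+\eta}{1+2N\eta}$$
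satisfies (2). It gives the first matching campaign at least $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$.

All these rules lie in the span of the functions $\chi_S$ in which $S$ consists of one campaign and an initial segment of one of the tuples. There are at most $NkJ=2^{O(\sqrt{N\ln(1/\varepsilon)})}$ such sets, where we use $\ln(1/\varepsilon)\le N$. Proposition 1 gives the upper bound in part b).

### D.2 Lower Bounds

We use a product version of Razborov's argument [13]. Suppose that a scheme with $m$ curves attains $\alpha$ with overpayment. Form $n=\lfloor N/3\rfloor$ disjoint blocks of three campaigns. For $u\in\{1,2,3\}^n$, let $B_u$ contain the $u_l$-th campaign of block $l$ for each $l$. With $f_S$ from Lemma 1, the matrix $M(u,v)=f_{B_u}(B_v)$ has rank at most $m$ and entries in $[0,1]$.

Let $\Pi$ be the $3\times3$ matrix with all entries $1/3$. For $|\theta|\le1/2$, the matrix $T_\theta=\Pi+\theta(\mathrm{Id}-\Pi)$ is stochastic. Draw $u$ uniformly, draw $v$ from row $u$ of $T_\theta^{\otimes n}$, and put $p(\theta)=\mathbb E\,M(u,v)$. The sets $B_u$ and $B_v$ are disjoint with probability $Q(\theta)=(2(1-\theta)/3)^n$. Hence
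$$\alpha(1-Q(\theta))\le p(\theta)\le1-Q(\theta).\tag{15}$$

Write $T_\theta^{\otimes n}=\sum_l\theta^lE_l$, where the $E_l$ are mutually orthogonal projections that sum to the identity. Then $p(\theta)=\sum_la_l\theta^l$ with $a_l=3^{-n}\operatorname{tr}(M^\top E_l)$. Every sum $\sum_l\pm E_l$ is an orthogonal matrix. In terms of the trace norm and the Frobenius norm, it follows that
$$\sum_l|a_l|\le3^{-n}\|M\|_{\rm tr}\le3^{-n}\sqrt m\,\|M\|_F\le\sqrt m .$$
The truncation $p_d$ of $p$ to degree $d$ therefore satisfies, on $[-1/2,1/2]$,
$$|p-p_d|\le\sqrt m\,2^{-d-1},\qquad|p'-p_d'|\le\sqrt m\,(d+1)2^{-d}.\tag{16}$$

**Part a).** Take $d=\lceil\frac12\log_2m\rceil$. Then $-1/2\le p_d\le3/2$ on $[-1/2,1/2]$, so $|p_d'|\le2d^2$ there by Markov's inequality. By (15), $p(-1/2)=0$ and $p'(-1/2)\ge2\alpha n/3$. With (16) this gives
$$\alpha\le\frac{3(2d^2+d+1)}{2n}.$$

**Part b).** Let $\alpha=1-\varepsilon$. Substituting $\theta=-\frac12\cos\varphi$ gives
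$$Q=\Big(\frac{2+\cos\varphi}3\Big)^n=\mathbb E\cos(X_n\varphi),$$
where $X_n$ is a sum of $n$ independent steps that equal $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$. By (15) and (16), this function is within $\varepsilon+\sqrt m\,2^{-d}$ of a trigonometric polynomial of degree at most $d$, for every $d\ge1$.

The de la Vallée Poussin operator $\mathcal V_d$ multiplies the $l$-th Fourier coefficient by a number in $[0,1]$, which is $1$ for $|l|\le d$ and $0$ for $|l|\ge2d$. It is twice one Fejér mean minus another, so its norm on continuous functions is at most 3. Hence
$$\Pr(|X_n|\ge2d)\le(Q-\mathcal V_dQ)\big|_{\varphi=0}\le4\big(\varepsilon+\sqrt m\,2^{-d}\big).\tag{17}$$

Let $c_0=\inf_{l\ge1}\Pr(X_l\ge\sqrt l)$. Each of these probabilities is positive, and by the central limit theorem so is $c_0$. For $1\le q\le n$, split the steps into $q$ runs of length at least $n/(2q)$. This gives $\Pr(X_n\ge\sqrt{qn/2})\ge c_0^q$.

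If $\varepsilon>c_0/8$, part a) already gives $\log m=\Omega(\sqrt N)$, as required. Otherwise, let $c_1>0$ be a small absolute constant, and let $q$ be the largest integer with $c_0^q\ge8\varepsilon$ and $q\le c_1n$. For large $N$ we have $q\ge1$, and $q=\Omega(\ln(1/\varepsilon))$ because $\varepsilon\ge2^{-N}$. With $d=\lfloor\sqrt{qn/8}\rfloor$, inequality (17) yields
$$\sqrt m\ge2^dc_0^q/8 .$$
Since $q\le\sqrt{c_1}\sqrt{qn}$, a sufficiently small $c_1$ gives $\log m=\Omega(\sqrt{qn})=\Omega(\sqrt{N\ln(1/\varepsilon)})$. ∎
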